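# Early Stopping Replaces Pessimism in Batch Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Batch reinforcement learning must improve a policy from data that cover only part of the state-action space. The algorithms known to be optimal for this task subtract an explicit uncertainty penalty. Tosatto, Carvalho and Peters suggested that a nonparametric policy gradient can do without one, because its updates are small where data are scarce. We prove that such an implicit trust region exists and suffices for optimal rates. Our algorithm is the classical actor-critic, replayed on the batch without importance weights and stopped early. The running average of its critic solves a Bellman equation with a penalty inversely proportional to the number of samples. Started from behavioral cloning, the algorithm competes with every covered policy at a rate optimal up to logarithms and powers of the horizon, and it is never much worse than the demonstrator. A more cautious initial policy makes the horizon dependence optimal as well. The full gradient and the natural gradient both miss these rates at every stopping time.

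## 1 Introduction

A policy optimized on a fixed dataset tends to exploit the errors of its own model. A rarely tried action may look excellent by chance, and the optimizer will select it. The established remedy is pessimism, which lowers each estimated reward by a confidence width [2], [3]. With carefully designed widths, one can compete at the minimax rate with any policy that the data cover [4], [5].

The Nonparametric Off-Policy Policy Gradient (NOPG) [1] takes another route. It solves a kernel Bellman equation and ascends the estimated return without any constraint. Its authors argue that the estimator supplies its own trust region, and they observe that the gradient shrinks with the density of the data. They give no guarantee for the resulting policy.

There is reason for doubt. Small steps do not change the maximizer of the estimated return, and that maximizer can be poor. Moreover, pessimism propagates uncertainty backward through the Bellman equation, whereas a step size acts at one state.

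We show that small steps propagate too. A poorly sampled action is learned late, and every earlier decision that leads to it accumulates the cost of this delay. For one particular weighting of the gradient, the accumulated cost is a statistically adequate penalty.

**Contribution.** We derive an exact identity between training time and count-based pessimism (Theorem 1). From it we obtain guarantees under partial coverage for an unpenalized actor-critic, together with a stopping rule that reads only the learning curve (Theorems 2 and 3). We show that the weighting, the initialization and the stopping each matter (Theorem 4), and we extend the guarantee to continuous states and actions (Theorem 5). To our knowledge, these are the first optimal rates for batch reinforcement learning obtained by early stopping.

## 2 Problem Statement

We consider an episodic Markov decision process (MDP) with $H$ stages and $A$ actions. Each stage has its own set of at most $S$ states, and the first contains only the starting state $s_1$. Executing a pair $x=(s,a)$ produces a random reward $r\in[0,1/H]$ and a next state $s'\sim p(\cdot|x)$. Returns therefore lie in $[0,1]$, and all values are zero after stage $H$. We write $J(\pi)$ for the expected return of a policy $\pi$, and $\mu_\pi(x)$ for its probability of visiting $x$.

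The dataset contains $n$ transitions $(s_i,a_i,r_i,s_i')$ per stage, all independent. The pairs $x_i=(s_i,a_i)$ of stage $h$ follow an unknown distribution $\beta_h$. We drop the stage index and write $\beta(s)$ for the state marginal. Logged episodes give data of this form if each episode is used for one stage only.

Some results require the data to come from a demonstrator.

**Assumption 1.** There is a policy $\pi_\beta$, unknown and possibly history-dependent, with $\beta=\mu_{\pi_\beta}$. Equivalently, for every state $s'$ after the first stage,
$$\beta(s')=\sum_x\beta(x)\,p(s'|x).\tag{1}$$

**Coverage.** We measure how well the data cover a policy by
$$\mathcal C(\pi)=\sum_x\frac{\mu_\pi(x)}{\beta(x)}\ \ge 1,$$
where the sum runs over all stages and $0/0=0$. If $\pi$ is deterministic and $\mu_\pi\le C\beta$, then $\mathcal C(\pi)\le HSC$. Nothing is required of the pairs that $\pi$ avoids.

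The best achievable regret against such a policy is of order $\sqrt{HSC/n}$, up to logarithms [4], [5]. Proposition 6 verifies this lower bound in our sampling model.

## 3 A Data-Weighted Policy Gradient

We first describe the critic and the actor, and then analyze the algorithm that they form.

### 3.1 A Nonparametric Bellman Equation

We use the Bellman equation of [1] with box kernels. In a continuous problem, the states and actions below are cells (Section 5.2).

Let $N(x)$ and $N(s)$ count the samples at $x$ and at $s$. A pair or state is *observed* if its count is positive. For a policy supported on observed actions, define
$$\hat Q_\pi(x)=\frac1{N(x)}\sum_{i:\,x_i=x}\big(r_i+\hat V_\pi(s_i')\big),\qquad \hat V_\pi(s)=\sum_{a:\,N(s,a)>0}\pi(a|s)\,\hat Q_\pi(s,a).\tag{2}$$
At an unobserved state the sum is empty, so the value is zero. The estimated return is $\hat J(\pi)=\hat V_\pi(s_1)$.

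### 3.2 Gradient Estimation

The actor holds one preference $\theta(x)$ for each observed pair, and plays
$$\pi_\theta(a|s)\ \propto\ N(s,a)\,e^{\theta(s,a)}.\tag{3}$$
At unobserved states it acts arbitrarily. The choice $\theta=0$ is behavioral cloning.

Three familiar updates move $\theta(x)$ along the advantage $\hat Q_\pi(x)-\hat V_\pi(s)$. They differ in the weight that multiplies it.

| Update | Weight of the pair $x$ |
|---|---|
| Full gradient $\nabla_\theta\hat J$, as in [1] | probability that $\pi_\theta$ visits $x$ in the model |
| Natural gradient | $1$ |
| Data-weighted gradient | $N(x)/n$ |

The third weight appears automatically when temporal-difference errors are averaged over the batch. This is the classical actor update [6], [7], with no off-policy correction.

**Algorithm 1: Early-Stopped Actor-Critic**

*Input:* the dataset and a number $\Gamma>0$.

1. Set $\theta_0=0$, and write $\pi_k=\pi_{\theta_k}$.
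2. For $k=0,\dots,n-1$, solve (2) for $\hat V_k=\hat V_{\pi_k}$ and update
$$\theta_{k+1}(x)=\theta_k(x)+\frac1{2n}\sum_{i:\,x_i=x}\big(r_i+\hat V_k(s_i')-\hat V_k(s_i)\big).\tag{4}$$
3. Return $\hat\pi=\pi_K$, where $K\in\{1,\dots,n\}$ maximizes
$$B_K=\frac1K\sum_{k<K}\hat V_k(s_1)-\frac{\Gamma K}{n}-\frac2K .$$

We call this version the *cloning start*.

The *cautious start* begins from a policy that mostly ends the episode. It gives each state a virtual action $\varnothing$ with count $n$, value $\hat Q=0$ and initial preference $\log(6A)$. This action is updated like the others, so its preference decreases by $\hat V_k(s)/2$ at each iteration. It is used only in training. The executed policy, to which $J(\pi_K)$ refers, is (3) normalized over the real actions.

### 3.3 A Theoretical Analysis

Let $\bar V_K=K^{-1}\sum_{k<K}\hat V_k$ be the averaged critic. Let $\Phi_k(s)=\sum_a e^{\theta_k(s,a)}$, where the sum includes the observed actions and, if present, $\varnothing$.

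**Theorem 1.** *For either start, $\hat V_k$ is nondecreasing in $k$, and*
$$\Phi_0(s)\le\Phi_K(s)\le e\,\Phi_0(s).\tag{5}$$
*Moreover, every observed pair $x=(s,a)$ satisfies*
$$\bar V_K(s)=\frac1{N(x)}\sum_{i:\,x_i=x}\big(r_i+\bar V_K(s_i')\big)-\frac{2n}{K}\,\frac{\theta_K(x)}{N(x)}.\tag{6}$$

Equation (6) is a Bellman equation with a penalty that the algorithm never computes. By (5), $\theta_K\le\log(7eA)$, so the penalty is at most of order $n/(KN(x))$, up to a logarithm. It vanishes as $K$ grows, and the iterates then reach the unpenalized maximum of $\hat J$. Training time thus sets the level of pessimism.

Fix $\delta\in(0,1)$ and let $L=\log(60H^2SAn/\delta)$.

**Theorem 2.** *Suppose Assumption 1 holds. Run Algorithm 1 with the cloning start and $\Gamma=123H^3L^3$. With probability at least $1-\delta$, the following hold for all $K\le n$ and all policies $\pi$:*
$$J(\pi_K)\ge B_K,\tag{7}$$
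$$J(\pi)-J(\pi_K)\le\frac{2\Gamma K}{n}+\frac{33L^2\,\mathcal C(\pi)}{K},\tag{8}$$
$$J(\pi)-J(\hat\pi)\le17L\sqrt{\frac{\Gamma\,\mathcal C(\pi)}{n}},\tag{9}$$
$$J(\pi_\beta)-J(\hat\pi)\le5\sqrt{\frac\Gamma n}+\frac{8LHS}{n}.\tag{10}$$

Inequality (7) turns the average of the learning curve into a lower confidence bound for the last policy. Inequality (9) gives regret $\tilde O(H^2\sqrt{SC/n})$ against every deterministic policy with $\mu_\pi\le C\beta$, without knowledge of $C$. This is optimal in $n$, $S$ and $C$, up to logarithms.

**Theorem 3.** *Let $\beta_1,\dots,\beta_H$ be arbitrary. Run Algorithm 1 with the cautious start and $\Gamma=2L$. Then (7)–(9) hold with probability at least $1-\delta$. In particular, every deterministic $\pi$ with $\mu_\pi\le C\beta$ satisfies*
$$J(\pi)-J(\hat\pi)\le25\,L^{3/2}\sqrt{\frac{HSC}{n}}.$$

This is the minimax rate in all parameters, up to logarithms, and it holds for every sample size. The cautious start is a pessimistic initialization, but it uses no confidence widths or variance estimates.

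#### 3.3.1 A Trust Region

Theorem 2 is the harder result. With the cloning start, the implicit penalty is zero wherever the actor still imitates the demonstrator, however rare the state. It therefore does not dominate the local estimation error, and the usual proof for pessimistic algorithms fails.

Two facts replace that proof. First, by (1), the demonstrator's continuations from a pair $x$ are collectively sampled about as often as $x$ itself. Their errors average out to order $N(x)^{-1/2}$, even if every later state is rare. Second, the penalty controls the effect of any departure from the demonstrator on errors of precisely that size.

## 4 Related Work

### 4.1 Explicit Safeguards

Pessimistic value iteration competes with a single covered policy [2], [3], and its variance-aware versions attain the minimax rate [4], [5]. Theorem 3 reaches the same rate by a different mechanism. Other methods constrain the policy at rarely sampled pairs [8], regularize visitation variables [9], [10], penalize a $\chi^2$-divergence [11], or train an adversarial critic [12].

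### 4.2 Methods without Uncertainty Penalties

Recent work removes pessimism for KL-regularized objectives [14], [15], where the regularizer is part of the goal. Closer to us, Cao, Yuan and Xie [13] show that shifting the baseline of an off-policy gradient induces pessimism and gives a guarantee under single-policy coverage. Update (4) has neither a regularizer nor a shifted baseline, and we evaluate it on the unregularized return. The damage caused by repeated policy improvement on a fixed batch was documented empirically in [16].

### 4.3 Implicit Regularization

Several of our ingredients have earlier sources.

- Early stopping is a classical regularizer in regression [21].
- The link between cumulative preferences and averaged critics underlies [17] and [18].
- The natural gradient flow follows the entropy-regularized path [19].
- The potential in (5) resembles those used for experts with individual learning rates [20].
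- The total-variance argument follows [22].

What we add is that the learning rates supplied by the data produce an optimal penalty, and the analysis of this penalty when it vanishes on the demonstrator.

## 5 Analytical Evaluation

We now compare Algorithm 1 with its closest alternatives, and then turn to continuous problems and demonstrations.

### 5.1 Comparison with Other Updates

**Theorem 4.** *For all large $n$, there are problems that satisfy Assumption 1, have a deterministic optimal policy $\pi^*$ with $\mu_{\pi^*}\le C\beta$, and behave as follows with probability at least $1/12$.*

*(a) Fix any $\nu>0$. In a problem with $S=A=2$, the full gradient flow $\dot\theta=\nabla_\theta\hat J$ from behavioral cloning has regret at least $c\,n^{-\nu}$ at all times. Here $H$, $C$ and $c>0$ depend only on $\nu$.*

*(b) In a problem with $H=1$, $A=3$ and $C=3$:*

- *the natural gradient from behavioral cloning has regret at least $c/\log n$ at all times, for a universal $c>0$;*
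- *update (4) from the uniform policy, with $\pi_\theta\propto e^\theta$, has regret at least $1/24$ at all iterations;*
- *update (4) from behavioral cloning has limiting regret at least $1/4$ if it is never stopped.*

On all these problems, Algorithm 1 has regret $\tilde O(n^{-1/2})$. Thus the trust region anticipated in [1] exists, but for softmax policies the full gradient does not achieve it. Correcting the distribution mismatch removes the weights on which the protection depends.

### 5.2 Continuous States and Actions

Let the pairs $x$ range over $[0,1]^d$, with $d=d_s+d_a$. Suppose that, within each stage, the mean reward and the transition law satisfy
$$H\,|r(x)-r(\tilde x)|\le\Lambda\|x-\tilde x\|_\infty^\alpha,\qquad \mathrm{TV}\big(p(\cdot|x),p(\cdot|\tilde x)\big)\le\Lambda\|x-\tilde x\|_\infty^\alpha$$
for some $\alpha\in(0,1]$. Run Algorithm 1 on cubic cells of side $b$, with $1/b$ an integer, and execute the center of the selected action cell.

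Call $\pi$ *$C$-covered* if, at every stage, either $\mu_\pi(ds,da)\le C\beta(ds,da)$ or $\mu_\pi(ds)\,da\le C\beta(ds,da)$. The second condition admits deterministic policies.

**Theorem 5.** *Under the conditions of Theorem 2 or Theorem 3, with $S=b^{-d_s}$ and $A=b^{-d_a}$, with probability at least $1-\delta$ every $C$-covered Markov policy satisfies*
$$J(\pi)-J(\hat\pi)\le3H^2\Lambda b^\alpha+17L\sqrt{\frac{\Gamma HC}{n\,b^d}}.$$

For fixed $H$ and $\Lambda$, the bandwidth $b\asymp(C/n)^{1/(2\alpha+d)}$ gives regret $\tilde O\big((C/n)^{\alpha/(2\alpha+d)}\big)$. The sampling density need not be smooth or bounded away from zero.

### 5.3 Demonstrated Data

The leading term of (10) depends only logarithmically on $S$ and $A$. Pointwise pessimism lacks this property.

Consider one stage with $2n^3$ equally likely actions. Half of them pay $1/2$, and the others pay a Bernoulli$(1/4)$ reward. With probability tending to one, no action is repeated and some reward equals $1$. A rule that maximizes the empirical mean minus a function of the count, over observed actions, then earns $1/4$. The demonstrator earns $3/8$, and Algorithm 1 with the cloning start earns at least $3/8-\tilde O(n^{-1/2})$.

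### 5.4 Computational Complexity

An iteration is one backward pass over the data and costs $O(nH)$ operations. For a given problem, the bound (8) is minimized after $\tilde O(\sqrt n)$ iterations.

## 6 Conclusion and Future Work

An actor that learns each action at a speed proportional to its sample count becomes pessimistic by being stopped early. This suffices for optimal rates under partial coverage.

The analysis has limits. For the cloning start, our bound exceeds the minimax rate by a factor $H^{3/2}$ and logarithms, and we do not know whether this loss is real. The results concern episodic problems, independent transitions and box kernels. Overlapping kernels and actors with shared parameters remain open.

# Appendix

## A Support to the Theoretical Analysis

### A.1 The Implicit Penalty

**Proof of Theorem 1.** Summing (4) over $k<K$ gives (6).

Fix a state $s$ with $\Phi_0(s)>0$; the other states are trivial. Write $\Delta_a=\theta_{k+1}(s,a)-\theta_k(s,a)$ and $Z_k=\sum_aN(s,a)e^{\theta_k(s,a)}$. For $j\in\{k,k+1\}$,
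$$\sum_ae^{\theta_j(s,a)}\Delta_a=\frac{Z_j}{2n}\sum_a\pi_j(a|s)\big(\hat Q_{\pi_k}(s,a)-\hat V_k(s)\big).$$
The sum on the right vanishes for $j=k$. Call it $g(s)$ for $j=k+1$. Convexity of the exponential gives
$$0\le\Phi_{k+1}(s)-\Phi_k(s)\le\frac{Z_{k+1}}{2n}\,g(s).$$
Hence $g\ge0$, and backward induction in (2) gives $\epsilon_k:=\hat V_{k+1}(s)-\hat V_k(s)\ge g(s)\ge0$.

Since $Z_{k+1}\le n\Phi_{k+1}(s)$ and $\epsilon_k\le1$,
$$\Phi_{k+1}(s)\le\frac{\Phi_k(s)}{1-\epsilon_k/2}\le e^{\epsilon_k}\Phi_k(s).$$
The $\epsilon_k$ sum to at most one, which proves (5). ∎

Summing (6) along the model trajectories of any policy $\pi$ supported on observed actions gives $\hat J(\pi)\le\bar V_K(s_1)+2nH\log(7eA)/K$. As $\hat V_K\ge\bar V_K$, the estimated return converges to its maximum.

### A.2 Comparison with an Arbitrary Policy

Fix $K\le n$, and write $t=K/(2n)$, $\bar V=\bar V_K$ and $\theta=\theta_K$. Let $TV(x)=\mathbb E[r+V(s')\mid x]$ be the true Bellman backup, and define
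$$d(x)=T\bar V(x)-\bar V(s),\qquad v(x)=\mathrm{Var}\big(r+\bar V(s')\mid x\big),$$
$$\zeta_i=r_i+\bar V(s_i')-T\bar V(x_i),\qquad \xi(x)=\frac1{N(x)}\sum_{i:\,x_i=x}\zeta_i.$$
At observed pairs, (6) reads
$$d(x)=\frac{\theta(x)}{tN(x)}-\xi(x).\tag{11}$$

By (2) and (4), the restriction of $\bar V$ to stage $h+1$ depends only on the data of stages after $h$. Given those data and all the pairs $x_i$, the $\zeta_i$ of stage $h$ are independent and centered, and each lies in an interval of length one.

We use two events.

**(E1)** Every state or pair $z$ satisfies $n\beta(z)\le8L\max\{1,N(z)\}$.

This is trivial if $n\beta(z)\le8L$. Otherwise, Chernoff's bound gives $N(z)\ge n\beta(z)/2$ except with probability $e^{-L}$.

**(E2)** For every $K$ with $tL\le1/4$ and every observed $x$,
$$|\xi(x)|\le\sqrt{\frac{2Lv(x)}{N(x)}}+\frac{2L}{3N(x)}\le tL\,v(x)+\frac1{tN(x)}.$$

By Bernstein's inequality, each instance fails with probability at most $2e^{-L}$.

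Below, expectations along a trajectory refer to a fresh episode, with the dataset fixed. Along such an episode, the process $Y_h=\sum_{j<h}r_j+\bar V(s_h)$ lies in $[0,1]$. Given the history and $x_h$, its increment has mean $d(x_h)$ and variance $v(x_h)$.

**Proposition 1.** *Let $\Gamma\ge2L$. On (E1) and (E2), for either start and every policy $\pi$,*
$$J(\pi)\le\bar V(s_1)+\frac{\Gamma K}n+2\sum_x\mu_\pi(x)\min\Big\{1,\frac{16L^2}{K\beta(x)}\Big\}.$$

*Proof.* If $tL>1/4$, then $\Gamma K/n>1$ and there is nothing to prove. Assume $tL\le 1/4$.

Put $\rho(x)=\min\{1,L/(tN(x))\}$, with $\rho=1$ at unobserved pairs. We have $d\le1$ everywhere, and $\theta+1\le\log(7e^2A)\le L$. Thus (11) and (E2) give $d\le\rho+tLv$.

The conditional mean increment of $(1-Y_h)^2$ is at least
$$v-2(1-Y_h)d\ge v/2-2\rho.$$
With $R=\sum_x\mu_\pi(x)\rho(x)$, it follows that $\sum_x\mu_\pi(x)v(x)\le2+4R$. Therefore
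$$J(\pi)-\bar V(s_1)=\sum_x\mu_\pi(x)d(x)\le R+tL(2+4R)\le2R+\frac{LK}n.$$
Finally, $L/t\ge1$ and (E1) give $\rho(x)\le16L^2/(K\beta(x))$. ∎

### A.3 The Cautious Start

**Proposition 2.** *With the cautious start and $\Gamma=2L$, (7) holds on (E2).*

*Proof.* We may again assume $tL\le1/4$. Call $s$ *active* if $\bar V(s)>2/K$. An active state is observed, and
$$e^{\theta(s,\varnothing)}=6A\,e^{-K\bar V(s)/2}<3A.$$
By (5), the weights $w_a=e^{\theta(s,a)}$ of its real actions have sum $W\ge3A$. Jensen's inequality gives $\sum_aw_a\log w_a\ge W\log(W/A)\ge W$. Dividing by $\sum_aN(s,a)w_a$, we obtain
$$\sum_a\pi_K(a|s)\frac{\theta(s,a)}{N(s,a)}\ge\sum_a\frac{\pi_K(a|s)}{N(s,a)}.$$

Let $\bar v(s)=\sum_a\pi_K(a|s)v(s,a)$. By (11) and (E2), the increment of $Y_h$ at an active state has mean at least $-tL\bar v(s_h)$. Its variance is at least $\bar v(s_h)$. Hence the mean increment of $Y_h^2$ is at least $(1-2tL)\bar v(s_h)\ge\bar v(s_h)/2$.

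Let $\tau$ be the first stage with an inactive state, or $H+1$ if there is none. Then $\mathbb E\sum_{h<\tau}\bar v(s_h)\le2$, and so $\mathbb EY_\tau\ge\bar V(s_1)-2tL$. Since rewards are nonnegative and $\bar V(s_\tau)\le2/K$,
$$J(\pi_K)\ge\bar V(s_1)-\frac{LK}n-\frac2K\ge B_K.\qquad∎$$

### A.4 The Cloning Start

We first show, at a single state, that the implicit penalty controls departures from behavioral cloning.

**Proposition 3.** *Take finitely many positive numbers $N_a$ and $w_a$, and real numbers $q_a$. Put*
$$M=\sum_aN_a,\qquad Z=\sum_aN_aw_a,\qquad D=\sum_a(\sqrt{w_a}-1)^2,\qquad N_I=\sum_{a\in I}N_a.$$
*Suppose that*
$$\Big|\sum_{a\in I}N_aq_a\Big|\le\sigma\sqrt{N_I}\tag{12}$$
*whenever $I$ is a singleton or has the form $\{a:N_a\le z\}$. Then*
$$\frac1Z\sum_aN_aw_aq_a-\frac1M\sum_aN_aq_a\le11\,\sigma\sqrt{D/Z}.$$

*Proof.* Suppose $N_a\le z$ on a set $I$. The triangle and Cauchy–Schwarz inequalities give
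$$\sqrt{N_I}\le\sqrt Z+\sqrt{zD},\qquad \sum_{a\in I}\sqrt{N_a}\,|w_a-1|\le\sqrt D\big(\sqrt Z+\sqrt{N_I}\big).\tag{13}$$
Let $\bar q=M^{-1}\sum_aN_aq_a$. By (12), $|q_a|\le\sigma/\sqrt{N_a}$ and $|\bar q|\le\sigma/\sqrt M$.

*Case $D\le1/4$.* Apply (13) to all actions, with $z=M$. This gives $\sqrt M\le2\sqrt Z$. The quantity to be bounded equals
$$\frac1Z\sum_aN_a(w_a-1)(q_a-\bar q)\le\frac{2\sigma}Z\sum_a\sqrt{N_a}\,|w_a-1|\le6\sigma\sqrt{D/Z}.$$

*Case $D>1/4$.* Take $I=\{a:N_a\le Z/D\}$, so that $\sqrt{N_I}\le2\sqrt Z$. Writing $w_a=1+(w_a-1)$ and using (12) and (13),
$$\sum_{a\in I}N_aw_aq_a\le2\sigma\sqrt Z+3\sigma\sqrt{DZ}\le7\sigma\sqrt{DZ}.$$
Outside $I$ we have $|q_a|\le\sigma\sqrt{D/Z}$. Therefore $Z^{-1}\sum_aN_aw_aq_a\le8\sigma\sqrt{D/Z}$.

The triangle inequality also gives $\sqrt Z\le\sqrt M+\sqrt{MD}\le3\sqrt{MD}$. Hence $|\bar q|\le3\sigma\sqrt{D/Z}$, and the claim follows. ∎

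We next show that the cloned policy $\pi_0$ does not concentrate on a few samples. Let $G(x,y)$ be the probability, in the true MDP, of reaching a later state $y$ by executing $x$ and then following $\pi_0$, with all intermediate states observed. For $y$ after stage $h$, put
$$m_h(y)=\sum_{i\text{ in stage }h}G(x_i,y).$$

**Proposition 4.** *Under Assumption 1, outside an event of probability $H^2Se^{-L}$, (E1) implies*
$$m_h(y)\le16HL^2\,N(y)\quad\text{for all }h\text{ and all later observed states }y.\tag{14}$$

*Proof.* Fix $h$ and a state $y$ of stage $\ell>h$. Let $f_\ell$ be the indicator of $y$, and write $Pf(x)=\mathbb E[f(s')\mid x]$. On stage $j$, for $h<j<\ell$, define
$$f_j(s)=\frac1{N(s)}\sum_{i:\,s_i=s}Pf_{j+1}(x_i),$$
with $f_j=0$ at unobserved states. Then $0\le f_j\le1$, and $f_j$ depends only on the pairs of stages $j,\dots,\ell-1$. Set $X_j=n\sum_s\beta(s)f_j(s)$ for $h<j\le\ell$, and $X_h=m_h(y)$.

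Given the later stages, $X_h=\sum_iPf_{h+1}(x_i)$ is a sum of independent terms in $[0,1]$. By (1), its mean is $X_{h+1}$.

For $h<j<\ell$, condition on the later stages and on the states sampled at stage $j$. If these states satisfy (E1), then
$$X_j=\sum_{i\text{ in stage }j}\frac{n\beta(s_i)}{N(s_i)}\,Pf_{j+1}(s_i,a_i)$$
is a sum of independent terms in $[0,8L]$. By (1), its mean is at most $X_{j+1}$.

Any sum $X$ of independent terms in $[0,8L]$ satisfies
$$\mathbb Ee^{\lambda X}\le\exp\big(\lambda(1+8L\lambda)\,\mathbb EX\big)\qquad\text{for }0\le8L\lambda\le1.$$
Take $\lambda_j=1/(8L(H+1-j))$, so that $\lambda_j(1+8L\lambda_j)\le\lambda_{j+1}$. Let $E$ be the event that the states of stages $h+1,\dots,\ell-1$ satisfy (E1). Integrating stages $h,h+1,\dots,\ell-1$ in this order gives
$$\mathbb E\big[e^{\lambda_hX_h}\mathbf 1_E\big]\le e^{\lambda_\ell n\beta(y)}.$$
By Markov's inequality, outside an event of probability $e^{-L}$, $E$ implies $m_h(y)\le Hn\beta(y)+8HL^2$. If $y$ is observed and (E1) holds, this is at most $16HL^2N(y)$. A union bound over $h$ and $y$ completes the proof. ∎

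**Proposition 5.** *Under the conditions of Theorem 2, outside an event of probability $4HSAn\,e^{-L}$, (14) implies (7) for all $K\le n$.*

*Proof.* Define the value of the estimation error under the cloned policy by
$$q(x)=\xi(x)+Pu(x),\qquad u(s)=\sum_a\pi_0(a|s)\,q(s,a),$$
with $u=0$ at unobserved and terminal states.

*Step 1: $q$ satisfies (12).* Fix an observed state $s$ of stage $h$, and a set $I$ of its observed actions as in Proposition 3. Unrolling the definition gives
$$\sum_{a\in I}N(s,a)\,q(s,a)=\sum_jc_j\zeta_j.$$
At stage $h$, $c_j$ equals one on the $N_I$ samples in $\{s\}\times I$ and zero elsewhere. At later stages,
$$c_j=\frac1{N(s_j)}\sum_{a\in I}N(s,a)\,G\big((s,a),s_j\big)\le\frac{m_h(s_j)}{N(s_j)}.$$
These coefficients are nonnegative and depend only on the sampled pairs. They sum to at most $N_I$ in each stage. Under (14), therefore, $\sum_jc_j^2\le16H^2L^2N_I$.

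Condition on all sampled pairs, and reveal the rewards and next states from the last stage to the first. The $\zeta_j$ are then martingale differences. By the Azuma–Hoeffding inequality, $|\sum_jc_j\zeta_j|\le(L\sum_jc_j^2/2)^{1/2}$ except with probability $2e^{-L}$.

There are at most $2A$ sets per state, $HS$ states and $n$ values of $K$. Outside the stated event, (12) thus holds everywhere with $\sigma^2=8H^2L^3$.

*Step 2: the penalty is at least $D/Z$.* At an observed state, apply the notation of Proposition 3 to $N_a=N(s,a)$ and $w_a=e^{\theta(s,a)}$. Every $w>0$ satisfies $w\log w\ge(w-1)+(\sqrt w-1)^2$, and (5) gives $\sum_a(w_a-1)\ge0$. Hence
$$\Omega(s):=\sum_a\pi_K(a|s)\frac{\theta(s,a)}{N(s,a)}=\frac1Z\sum_aw_a\log w_a\ge\frac DZ.$$
Proposition 3 now yields
$$\sum_a\pi_K(a|s)\,q(s,a)-u(s)\le11\sigma\sqrt{\Omega(s)}\le\frac{\Omega(s)}t+\frac{121}4\sigma^2t.\tag{15}$$

*Step 3: summation.* Run $\pi_K$ until the first stage $\tau$ whose state is unobserved or terminal. There $\bar V=u=0$, and the remaining rewards are nonnegative. By (11),
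$$J(\pi_K)\ge\bar V(s_1)+\mathbb E\sum_{h<\tau}\Big(\frac{\Omega(s_h)}t-\xi(x_h)\Big).$$
Telescoping the definition of $q$ gives
$$\mathbb E\sum_{h<\tau}\xi(x_h)=u(s_1)+\mathbb E\sum_{h<\tau}\big(q(x_h)-u(s_h)\big).$$
Since $N(s_1)=n$, (12) gives $u(s_1)\le\sigma/\sqrt n\le\sigma^2t/2+1/K$. Together with (15),
$$J(\pi_K)\ge\bar V(s_1)-\frac{123}4H\sigma^2t-\frac1K=\bar V(s_1)-\frac{\Gamma K}n-\frac1K\ge B_K.\qquad∎$$

### A.5 Proofs of Theorems 2 and 3

Inequality (7) follows from Proposition 2 for the cautious start, and from Propositions 4 and 5 for the cloning start.

Both $J(\pi_K)$ and $J(\hat\pi)$ are at least $B_K$. By Proposition 1, the regret of either policy against $\pi$ is therefore at most
$$\frac{2\Gamma K}n+\frac2K+2\sum_x\mu_\pi(x)\min\Big\{1,\frac{16L^2}{K\beta(x)}\Big\}.\tag{16}$$
As $L\ge4$ and $\mathcal C(\pi)\ge1$, this proves (8).

For (9), we may assume that its right-hand side is at most one. Then $K=\lceil4L\sqrt{n\,\mathcal C(\pi)/\Gamma}\rceil$ is at most $n$. With this choice, (16) is at most
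$$16.25\,L\sqrt{\Gamma\mathcal C(\pi)/n}+2\Gamma/n\le17L\sqrt{\Gamma\mathcal C(\pi)/n}.$$

For (10), we may assume $\Gamma\le n$. Theorem 1 gives $\bar V_K\ge\hat V_0$, so the choice $K=\lceil\sqrt{n/\Gamma}\rceil$ yields
$$J(\hat\pi)\ge\hat V_0(s_1)-4\sqrt{\Gamma/n}.$$
By (1), with the sum running over all stages,
$$\hat V_0(s_1)-J(\pi_\beta)=\sum_s\beta(s)\Big(\hat V_0(s)-\sum_a\beta(a|s)\,T\hat V_0(s,a)\Big).$$
On (E1), the unobserved states contribute at least $-8LHS/n$.

For the observed states, condition on all sampled states and reveal the remaining data from the last stage to the first. Their contribution is a martingale sum with coefficients $\beta(s_i)/N(s_i)\le8L/n$, which add up to at most one per stage. By the Azuma–Hoeffding inequality, it is at least $-2L\sqrt{H/n}\ge-\sqrt{\Gamma/n}$, except with probability $e^{-L}$. This proves (10).

The failure probabilities of all the events used add up to at most
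$$(2HSA+2HSAn+H^2S+4HSAn+1)\,e^{-L}\le\delta.\qquad∎$$

### A.6 The Minimax Rate

The following bound adapts the construction of [4]. We include it because our sampling model is slightly different.

**Proposition 6.** *Let $S\ge3$, $H\ge4$, $C\ge4$ and $n\ge HSC$. Every algorithm has expected regret at least $c\sqrt{HSC/n}$ on some two-action problem that satisfies Assumption 1 and has a deterministic optimal policy with $\mu_{\pi^*}\le C\beta$. The constant $c>0$ is universal.*

*Proof.* Each stage after the first has $m=S-2$ open states and two absorbing states, good and bad. Only the good state pays, at $1/H$ per step. At the start, action 1 leads to a uniformly chosen open state, and action 2 leads to the bad state.

At stages $2\le h\le H/2$, an open state is left with probability $1/H$ under either action. The exit is good with probability $1/2\pm\Delta$, and a hidden bit for each stage and state determines which action has the plus sign. Later open states are absorbing.

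The demonstrator takes action 1 at the start with probability $4/C$. It is uniform at open states and takes action 1 elsewhere. Thus $\beta$ does not depend on the bits, and an optimal policy satisfies $\mu_{\pi^*}\le C\beta$.

Take $\Delta=\frac1{16}\sqrt{HmC/n}$. Datasets from problems that differ in one bit have KL divergence at most $64n\Delta^2/(CmH)=1/4$. By Pinsker's inequality, under uniformly random bits each action is chosen wrongly with probability at least $1/4$. There are at least $mH/5$ bits, and each error costs at least $\Delta/(2mH)$. The expected regret is therefore at least $\Delta/40$. ∎

## B Support to the Analytical Evaluation

### B.1 Proof of Theorem 4

**Part (a).** We combine a plateau of the softmax gradient, a phenomenon studied in [23], with one misleading sample. Let $H=k+2$. Constants $c,c'>0$ depend only on $k$ and may change from line to line.

The starting state leads to $s_{\rm L}$ or $s_{\rm R}$ with equal probability.

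- At $s_{\rm L}$, one action pays $(1-\epsilon)/H$. The other enters a chain of $k$ states, and taking the correct action in all of them pays $1/H$. The demonstrator is uniform at these $k+1$ states.
- At $s_{\rm R}$, one action pays $1/(2H)$. The other pays $1/H$ with probability $1/4$, and zero otherwise. The demonstrator takes it with probability $2/n$.

All other transitions lead to an absorbing state without reward. The demonstrator uses a single action there and at the start. The optimal policy is covered with $C=2^{k+1}$.

With probability at least $1/(4e)$, the rare action is sampled exactly once and pays. With probability tending to one, all other counts, including those of the initial split, are within a factor two of their means. We work on the intersection of these events, which has probability at least $1/12$ for large $n$.

Let $p=1/(1+e^z)$ be the probability of entering the chain. Let $y_j$ be the logit of the $j$-th correct action, and let $F=\prod_j(1+e^{-y_j})^{-1}$. Initially $|z|,|y_j|\le\log4$. For a constant $\kappa$ of order $1/H$, the flow is
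$$\dot z=\kappa\,p(1-p)(1-\epsilon-F),\qquad \dot y_j=\frac{\kappa\,pF}{1+e^{y_j}}.$$
Put $\omega(t)=\int_0^t\kappa pF$. Then $y_j+e^{y_j}-\omega$ is constant, so $e^{y_j}$ is within constant factors of $1+\omega$.

Consider the initial period during which $F\le1-2\epsilon$. There $z$ increases, so $1-p\ge1/5$. Moreover,
$$1-\epsilon-F\ge\frac{1-F}2\ge\frac F2\sum_j\frac1{1+e^{y_j}}.$$
Hence $\dot z\ge\frac1{10}\sum_j\dot y_j$, which gives $\dot\omega\le\kappa e^{-z}\le c'(1+\omega)^{-k/10}$. It follows that
$$1-F\ge\frac c{1+\omega}\ge c\,(1+t)^{-10/(k+10)}.$$
The period therefore lasts at least until time $c\,\epsilon^{-(k+10)/10}-1$. Throughout it, the regret is at least $\epsilon/(2H)$.

At $s_{\rm R}$, the logit $\eta$ of the rare action starts above $-\log n$ and always increases. While $\eta\le0$, it satisfies $\dot\eta\ge c\,e^\eta$. From time $c'n$ on, this action has probability at least $1/2$, and the regret is at least $1/(16H)$.

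Take $\epsilon$ to be a small constant times $n^{-10/(k+10)}$. The two periods then cover all times. Choosing $k$ with $10/(k+10)\le\nu$ proves the claim.

**Part (b).** The first claim is a version of the known weakness of KL regularization [11].

Let $\Delta=1/(4\log n)\le1/8$. Actions 1 and 2 pay $1/2+\Delta$ and $1/2$, and action 3 pays a Bernoulli$(1/4)$ reward. The demonstrator takes action 3 with probability $1/n$ and the other two equally often. For large $n$, with probability at least $1/12$, action 3 is sampled once and pays, and $1/2\le N(2)/N(1)\le2$.

The natural gradient produces policies $\pi(a)\propto N(a)e^{\tau\hat Q(a)}$ with $\tau\ge0$. If $\tau\le4\log n$, then $\pi(2)\ge\pi(1)/(2e)$, and the regret is at least $\Delta/7$. Otherwise $\pi(1)+\pi(2)\le ne^{-\tau/4}\pi(3)\le\pi(3)$, and the regret is at least $1/8$.

From the uniform policy, each increment in (4) has the sign of the corresponding advantage, so $\hat V_k$ is nondecreasing. Thus
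$$\frac{2+\Delta}3\le\hat V_k\le\frac12+\Delta+\frac{\pi_k(3)}2.$$
This gives $\pi_k(3)\ge1/6$, and the regret is at least $1/24$.

Without stopping, $\hat V_k\to1$ by Section A.1. Hence $\pi_k(3)\to1$, and the regret tends to $1/4+\Delta$. ∎

### B.2 Proof of Theorem 5

Let $\tilde M$ be the finite MDP on cells obtained by averaging the law of the reward and the next cell under $\beta$. In a cell of zero mass, use any point. The discretized data are exact samples from $\tilde M$, and (1) is inherited when it holds. Thus (16) applies in $\tilde M$.

For a Markov policy $\pi$ of the original problem, let $\tilde\pi$ be the conditional law of its action cell given its state cell. Any two mixtures of transition laws over one cell differ by at most $\Lambda b^\alpha$ in total variation. By induction, the stage-$h$ cell visitations of $\pi$ and of $\tilde\pi$ in $\tilde M$ differ by at most $(h-1)\Lambda b^\alpha$ in total variation. Their returns therefore differ by at most $H\Lambda b^\alpha$. The same bound applies to the executed policy $\hat\pi$.

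Apply (16) to $\tilde\pi$, and replace its visitation by the cell visitation of $\pi$. The minimum in (16) lies in $[0,1]$, so this costs at most $H^2\Lambda b^\alpha$. The total discretization error is at most $3H^2\Lambda b^\alpha$.

It remains to bound $\sum_x\mu_\pi(x)/\beta(x)$ over the cells of one stage. Under the first coverage condition, each of the $b^{-d}$ terms is at most $C$. Under the second, $\beta(s,a)\ge b^{d_a}\mu_\pi(s)/C$ for all cells, so each of the $b^{-d_s}$ state cells contributes at most $Cb^{-d_a}$. The sum over all stages is thus at most $HCb^{-d}$. Choosing $K$ as in Section A.5 completes the proof. ∎
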